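# The Label Signal of a Varying-Tree Grammar Localizes at the Sentence Edges When Short Rules Are More Probable

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are thought to acquire hierarchical grammars from correlations between substrings and the task. Where in the sentence are these correlations? We answer this question for root classification in the varying-tree Random Hierarchy Model of depth $L$, measuring the signal of a feature map by its mean-square covariance with the label. When the vocabulary size is at least a fixed power of the sentence length, we *(i)* determine, up to a constant independent of $L$, the largest signal of any normalized feature map chosen independently of the grammar, and *(ii)* prove a localization transition. If binary rules are individually more probable than ternary ones, the first token alone attains this order. Everything involving tokens farther than $k$ from both ends then contributes a fraction $O(k^{-\theta})$ of it, with an explicit and sharp exponent $\theta$. If ternary rules are more probable, the edges are negligible and a bag of words is optimal up to a constant. *(iii)* For large vocabulary, fixed rule density and equally likely arities, root-to-pair and root-to-triple covariances emerge from sampling noise with a depth factor $5^L$ when averaged over positions, and $4^L$ when read at the start of the sentence. The earlier prediction was $8^L$.

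## 1 Introduction

A learner who does not yet know a grammar cannot parse, so its first progress must come from statistics that are defined without a parse. These need not be equally useful everywhere in a sentence. Infants extract words more readily from the ends of an utterance than from its middle (Seidl & Johnson, 2006). Similar edge advantages appear in artificial language learning (Endress & Mehler, 2009) and in language models reading long contexts (Liu et al., 2024). They are usually attributed to perception, memory or architecture. Can a hierarchical generative process favor the edges by itself?

The Random Hierarchy Model (RHM) of Cagnetta et al. (2024) makes such questions tractable. It is a context-free grammar with random rules and a fixed tree, which networks learn by grouping substrings that correlate in the same way with the root label. Parley, Cagnetta & Wyart (2026), cited below as PCW, let the tree vary by mixing binary and ternary rules. Their algorithm infers the rules from root-to-pair and root-to-triple covariances *averaged over all positions*. They conjecture that deep networks need as many samples as it takes to resolve these covariances.

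On a fixed tree, all positions are equally correlated with the root. On a varying tree they are not. The covariance between a token and the root depends on the path joining them, and different paths give uncorrelated covariance matrices. A central position is reached by many paths, whose contributions partly cancel, whereas the first position is always reached through leftmost children. On the other hand, the middle contains almost all the tokens, and a nonlinear statistic could combine them in arbitrary ways. We determine which effect wins.

### 1.1 Our contribution

(i) We bound the label signal of every normalized, grammar-independent feature map, whatever its dimension, degree or receptive field. The bound is tight up to a constant and requires a vocabulary polynomially large in the sentence length. It also gives a lower bound for noisy gradient descent on the correlation loss, for any architecture with clipped gradients.

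(ii) In the same setting, we show that the signal localizes at the edges exactly when the length of a rule is negatively correlated with its probability. We find the exponent of the localization profile. For single tokens, we obtain an exact formula at every vocabulary size and depth.

(iii) In the large-vocabulary limit studied by PCW, which lies in the localized phase, we compute the signal-to-noise thresholds of the centered pair and triple covariances. We recover their powers of the vocabulary size and of the numbers of rules, but find a different dependence on depth. Reading only the first three tokens is better than averaging over the sentence, by a factor exponential in the depth.

### 1.2 Previous works

**Hierarchical models with random rules.** For a fixed tree with $v$ symbols and $m$ rules per symbol, Cagnetta et al. (2024) derived the scale $vm^L$ from correlations between patches and the label. Ren et al. (2026) proved that layerwise training succeeds with $m^{(1+o(1))L}$ samples. They use only the first patch, to simplify the analysis. Korchinski et al. (2026) showed that label-free clustering avoids the exponential dependence on $L$, also on a fixed tree. Parley (2026) studied last-token prediction on varying trees, leaving its sample complexity open. These works analyze particular statistics. We know of no earlier optimization over all statistics, nor of an earlier positional profile of the label signal on varying trees.

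**Broadcasting on trees and gradient signals.** Percolation arguments are classical in tree reconstruction (Evans et al., 2000). Koehler & Mossel (2022) and Huang & Mossel (2024) limit what low-degree polynomials can recover for a given channel. Here the degree is unrestricted, and both the channel and the tree are unknown. Comparing the target-dependent part of a gradient with its noise follows Shalev-Shwartz et al. (2017). The passage from a signal bound to a bound on noisy training follows Abbe & Sandon (2020).

## 2 Varying-tree Random Hierarchy Model

### 2.1 Generative Model

**Definition 1 (Varying-tree RHM).** Each level $0,\dots,L$ has vocabulary $[v]$, with $v\ge2$. All nonterminals have the same list of rule *slots*. Slot $r$ has arity $s_r\in\{2,3\}$ and probability $q_r$. There are $m_s\le v^{s-1}$ slots of arity $s$, of total probability $p_s\in(0,1)$.

A grammar $\mathcal G$ assigns a right-hand side in $[v]^{s_r}$ to each nonterminal and slot. Independently for each level and arity, the $vm_s$ right-hand sides are drawn uniformly without replacement.

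A derivation starts from a uniform root label $Y$. Each node above level $L$ independently draws a slot from $q$ and is rewritten accordingly. The leaves form a sentence $X$ of length $D$.

PCW take *uniform rules*, $q_r=p_{s_r}/m_{s_r}$. Their theory concerns the *dense limit*: uniform rules, $m_s=f_sv^{s-1}$ with fixed $f_s\in(0,1]$, and $v\to\infty$ at fixed $L$.

Our results depend on the following parameters:
$$
\mu=2p_2+3p_3,\qquad \alpha_s=\sum_{r:\,s_r=s}q_r^2,\qquad \alpha=\alpha_2+\alpha_3,\qquad \beta=2\alpha_2+3\alpha_3,
$$
$$
\theta=1-\frac{\ln(\beta/\alpha)}{\ln\mu},\qquad \Lambda=\max\{\alpha,\beta/\mu\}. \tag{1}
$$
Both $\mu$ and $\beta/\alpha$ lie in $(2,3)$, so $|\theta|<0.6$.

The quantity $\beta-\alpha\mu=p_2\alpha_3-p_3\alpha_2$ is the covariance of $s_r$ and $q_r$ when $r$ is drawn from $q$. Hence $\theta>0$ exactly when more probable rules tend to be shorter, an analogue for rules of the law of abbreviation (Zipf, 1935). For uniform rules,
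$$
\theta>0\iff p_2/m_2>p_3/m_3 .
$$
In the dense limit, $\theta\to1-\ln2/\ln\mu>0$, which is about $0.24$ for $p_2=1/2$.

### 2.2 Notation & Learning Task

The task is to predict $Y$ from $X$. A subscript $\mathcal G$ denotes an average at fixed grammar, while $\mathbb E$ and $\mathbb P$ also average over the grammar. We write $e_x$ for the one-hot vector of a symbol, and $\tilde e_x=e_x-\mathbf 1/v$. Unless stated otherwise, the positive constants $c,C,C_0,K$ depend only on $p_2$.

**Definition 2 (Signal and threshold).** A feature map $\phi$ sends strings to a Euclidean space and does not depend on $\mathcal G$. Its label covariance, signal and threshold are
$$
\Gamma_{\mathcal G}(\phi)=\mathbb E_{\mathcal G}[\phi(X)\otimes\tilde e_Y],\qquad
\mathcal S(\phi)=v\,\mathbb E\|\Gamma_{\mathcal G}(\phi)\|_F^2,\qquad
P^*(\phi)=\frac{(v-1)\,\mathbb E\|\phi(X)\|^2}{\mathcal S(\phi)} .
$$
The map is *normalized* if $\|\phi(x)\|^2\le\sqrt v$ for all $x$ and if, for each length $d$, the mean of $\|\phi\|^2$ over $[v]^d$ is at most $1$.

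Every map into the unit ball is normalized. If $\phi$ is the last hidden layer of a network with zero readout weights, then $-\Gamma_{\mathcal G}(\phi)$ is the gradient of the cross-entropy with respect to those weights.

The average of $\phi(X)\otimes\tilde e_Y$ over $P$ samples has mean-square error below $\mathbb E\|\Gamma_{\mathcal G}(\phi)\|_F^2$ exactly when $P+1>P^*(\phi)$. Thus $P^*$ is the mean-square version of the signal-to-noise criterion of PCW. Since $D$ is independent of $Y$ at fixed grammar, a function of the length alone has zero label covariance.

In a string of length $d$, position $i$ lies at distance $\delta(i)=\min\{i,d+1-i\}$ from the nearest end. The *edge part* $\phi^{[k]}$ is the average of $\phi$ over independent uniform values of all tokens with $\delta(i)>k$. It sees only the length and the first and last $k$ tokens.

## 3 Localization and Sample Complexity

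### 3.1 The Localization Transition

**Theorem 3 (Localization of the label signal).** There is $C_0$ such that the following holds whenever $v\ge C_0^L$.

1. *Optimal signal.* Every normalized $\phi$ has $\mathcal S(\phi)\le C\Lambda^L$. The first token $e_{x_1}$ has signal at least $c\,\alpha^L$. The bag of words $d^{-1/2}\sum_i\tilde e_{x_i}$ has signal at least $c\,(\beta/\mu)^L$. Both maps are normalized.

2. *Edge phase.* If $\theta>0$, then $\Lambda=\alpha$ and, for every normalized $\phi$ and every $k\ge1$,
$$\mathcal S(\phi-\phi^{[k]})\le C\Lambda^L k^{-\theta}.$$

3. *Bulk phase.* If $\theta<0$, then $\Lambda=\beta/\mu$ and, for every normalized $\phi$ and every $k\ge1$,
$$\mathcal S(\phi^{[k]})\le C\alpha^Lk^{-\theta}=C\Lambda^L(k/\mu^L)^{|\theta|}.$$

4. *Sharpness.* For any $\theta$ and $1\le k\le c\mu^L$, there is a normalized map that sees only the length and the tokens with $k<\delta(i)\le Kk$, and has signal at least $c\,\alpha^Lk^{-\theta}$.

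In the edge phase, the label covariance of any normalized map is therefore that of its edge part, up to an error small compared with the best available signal. The number of tokens needed for a given accuracy does not grow with the sentence. In the bulk phase, the edge part must cover a constant fraction of a typical sentence to reach the optimal order.

The proof, in Appendices A–C, compares two sentences with the same label. They share a token when they choose the same rules along its whole path. The expected number of shared tokens at distance about $\mu^h$ from an end is of order $\alpha^{L-h}\beta^h$. These tokens are spread over about $\mu^h$ positions, so each position is shared with probability about $\alpha^L\mu^{-\theta h}$. An orthogonal decomposition then bounds the signal of any feature map by the largest such probability among the positions it uses.

**Fixed trees.** Lemmas 7 and 8 below also hold for a single arity with $m$ uniform rules. Every position is then shared with probability $m^{-L}$. As $v\to\infty$ at fixed $L$, the largest signal is $(1+o(1))m^{-L}$, and every single token attains it. The scale $vm^L$ of Cagnetta et al. (2024) is thus the smallest threshold among all unit-norm feature maps.

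**Later stages of learning.** Let $\|\phi\|\le1$, but allow $\phi$ to depend on the rules of the bottom $j<L$ levels. Given those rules, the conditional mean of $\phi$ given the level-$(L-j)$ string is a feature map for the model of depth $L-j$, with the same label covariance. Hence the signal is at most $C\Lambda^{L-j}$.

### 3.2 The Profile at Finite Vocabulary Size

A *path* $\omega=((s_1,j_1),\dots,(s_L,j_L))$ specifies an arity $s_\ell$ and a child $j_\ell\in[s_\ell]$ at each step from the root. Given that the tree contains $\omega$, let $\lambda_\omega$ and $\rho_\omega$ be the numbers of leaves to the left and to the right of its endpoint. Put $\alpha_\omega=\prod_\ell\alpha_{s_\ell}$.

Define $\hat\alpha_\omega$, $\hat\alpha$ and $\hat\theta$ by replacing each $\alpha_s$ with
$$\hat\alpha_s=\alpha_s\,\frac{1-v^{-1}}{1-v^{-s}}.$$

**Proposition 4 (Single tokens).** Let $\phi_i(x)=e_{x_i}$, with $\phi_i(x)=0$ if $x$ has fewer than $i$ tokens. For every $v$ and $L$,
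$$
\mathcal S(\phi_i)=(1-1/v)\sum_\omega\hat\alpha_\omega\,\mathbb P(\lambda_\omega=i-1)^2\le C\hat\alpha^L\,i^{-1-\hat\theta}. \tag{2}
$$
For $1\le k\le c\mu^L$, one has $\sum_{k<i\le Kk}\mathcal S(\phi_i)\ge c\,\hat\alpha^Lk^{-\hat\theta}$. The signal of the first token also concentrates over grammars:
$$
\mathbb E\left|\,v\|\Gamma_{\mathcal G}(\phi_1)\|_F^2/\alpha^L-1\right|\le CL/\sqrt v. \tag{3}
$$

By symmetry, the same statements hold for positions counted from the end. The effect is already visible at small depth. In the dense limit with $p_2=1/2$ and any $L\ge2$, the first four tokens have signals in the ratio $1:1:\tfrac14:\tfrac12$.

### 3.3 Sample Complexity of Pair and Triple Covariances

For $s=2,3$, define
$$
\psi_{s,i}=\tilde e_{x_i}\otimes\dots\otimes\tilde e_{x_{i+s-1}},\qquad
\phi_s^{\rm edge}=\psi_{s,1},\qquad
\phi_s^{\rm pool}=\frac1{d-s+1}\sum_{i=1}^{d-s+1}\psi_{s,i}.
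$$
The label covariance of $\phi_s^{\rm pool}$ is the position-averaged root-to-pair or root-to-triple covariance of PCW, with all lower-order marginals removed. For triples, this centering plays the role of their pair correction.

**Theorem 5 (Thresholds in the dense limit).** Fix $L\ge3$ and $s\in\{2,3\}$. In the dense limit, for all sufficiently large $v$,
$$
P^*(\phi_s^{\rm pool})\asymp\Big(\frac{\mu}{2p_2^2}\Big)^{L}v\,m_s\,m_2^{L-1},\qquad
P^*(\phi_s^{\rm edge})\asymp\Big(\frac1{p_2^2}\Big)^{L}v\,m_s\,m_2^{L-1}.
$$
The implied constants depend on $p_2,f_2,f_3$, but not on $L$.

PCW obtain the base $2/p_2^2$. At $p_2=1/2$, their base is $8$, the pooled base is $5$ and the edge base is $4$. By Theorem 3, no unit-norm feature map has a threshold of smaller order than that of the first two tokens.

Two effects account for the gap between their base and the pooled one. First, PCW reach a random token by drawing an arity and then a uniform child at each level, whereas a uniformly chosen token favors large subtrees. Correcting this multiplies the signal by a factor of order $(2/\mu)^{2L}$. Second, averaging over positions divides the noise variance by order $\mu^L$, a gain their estimate omits. Their sufficient condition is therefore consistent with Theorem 5, but exceeds the threshold exponentially in $L$.

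### 3.4 Noisy Gradient Descent

Consider a learner that runs for $\tau$ rounds. In each round, it uses its previous answers to choose a vector-valued function $g(x,y)$ with $\|g\|\le1$. It then receives
$$
\mathbb E_{\mathcal G}\Big[g(X,Y)-\frac1v\sum_y g(X,y)\Big]+\mathcal N(0,\sigma^2I). \tag{4}
$$
At the end, it outputs a classifier based on these answers. Taking $g(x,y)$ to be the clipped gradient of the $y$-th logit gives noisy gradient descent on the correlation loss, for any architecture.

**Corollary 6.** If $v\ge C_0^L$, the expected accuracy of this classifier is at most
$$\frac1v+C\sqrt{\frac{\tau\Lambda^L}{v\sigma^2}}.$$
If $\theta>0$ and all queries ignore the first and last $k$ tokens, then $\Lambda^L$ can be replaced by $\Lambda^Lk^{-\theta}$.

## 4 Conclusion

On a fixed tree, all tokens are equally useful to a learner that does not know the rules. Once the tree varies, the covariance between rule length and rule probability decides where the label signal lies. When it is negative and the vocabulary is large, a bounded number of tokens at each end accounts for the label covariance of any normalized feature map, to any fixed accuracy relative to the optimum. In this model, an edge advantage arises from the data alone.

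This suggests an experiment. In the edge phase, hiding the ends of the sentences should delay the onset of learning more than hiding as many central tokens. The difference should disappear as $p_3/m_3$ rises to $p_2/m_2$.

## Limitations

The quantity $P^*$ is a signal-to-noise threshold. We do not prove that networks trained with cross-entropy follow it, so the conjecture of PCW about such networks remains open. Our lower bounds concern label covariances and do not apply to algorithms that also exploit unlabeled statistics. Apart from Proposition 4, the results require a large vocabulary. Apart from (3), they are averages over grammars, although the upper bounds transfer to typical grammars by Markov's inequality.

## A Reduction to two random trees

Let $(X,Y)$ and $(X',Y')$ be independent samples from the same random grammar. For a function $\kappa$ of two strings, put
$$
\Delta(\kappa)=\mathbb E[\kappa(X,X')\mid Y=Y']-\mathbb E[\kappa(X,X')\mid Y\ne Y'].
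$$
With $\kappa_\phi(x,x')=\langle\phi(x),\phi(x')\rangle$, expanding the square in Definition 2 gives
$$
\mathcal S(\phi)=\mathbb E[\kappa_\phi\mid Y=Y']-\mathbb E[\kappa_\phi]=(1-1/v)\,\Delta(\kappa_\phi). \tag{5}
$$

Let $T,T'$ be the two derivation trees with their slots but without their symbols. They are independent. Two nodes with the same address in $T$ and $T'$ are *shared* if all their strict ancestors drew the same slots in both trees.

Let $M$ be the set of position pairs $(i,i')$ of shared leaves, and $M_1$ the set of their first coordinates. Then $M$ is an order-preserving partial matching, and $\mathbb E|M|=\beta^L$.

Given the trees, let $\xi\in[v]^D$ and $\xi'\in[v]^{D'}$ be independent uniform strings. Obtain $\xi^M$ from $\xi'$ by overwriting position $i'$ with $\xi_i$ for every $(i,i')\in M$. Define
$$
\Delta_\circ(\kappa)=\mathbb E[\kappa(\xi,\xi^M)-\kappa(\xi,\xi')].
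$$
The signal can be much smaller than the probability that two symbols coincide by chance. We therefore need an error bound that carries the factor $\beta^L$.

**Lemma 7.** Let $\varepsilon=4\cdot9^L/v$. If $L\varepsilon\le1$, then
$$|\Delta(\kappa)-\Delta_\circ(\kappa)|\le10L\varepsilon\,\beta^L\|\kappa\|_\infty.$$

*Proof.* **Coupling.** We run two experiments on the same trees $T,T'$. The two roots are equal in the first experiment and different in the second.

In either experiment, call two nodes at the same level of $T\sqcup T'$ *twins* if they have the same symbol and the same slot. The rules of that level have not been used before. Hence the next level arises by giving each class of twins a uniform tuple, without replacement within each arity.

If the two experiments have the same partition into twin classes, give them the same tuples. They then agree at all later levels. Otherwise, draw their tuples independently. Let $U_\ell$ be the event that the partitions differ at each of the levels $0,\dots,\ell-1$. Outside $U_L$, both experiments give the same value of $\kappa$.

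**Counting equal pairs.** A pair of nodes is *inherited* if their parents are twins and they have the same child index. Any other pair at one level with equal symbols is an *accident*.

Given the twin partition of the parents, a non-inherited pair has equal symbols with probability at most $1/v$. Indeed, this probability is $(v^{s-1}-1)/(v^s-1)$ for the same coordinate of two distinct $s$-tuples, and $1/v$ in all other cases. A level has at most $2\cdot3^L$ nodes. So the conditional expected number of accidents per level, summed over both experiments, is at most $\varepsilon$.

Let $W_\ell$ count the pairs with equal symbols at level $\ell$, and $I_\ell$ the inherited pairs, again summed over both experiments. Then $W_0=1$. Given the history up to the level-$\ell$ symbols, $I_{\ell+1}$ has mean $\beta W_\ell$. The event $U_{\ell+1}$ is decided before the tuples are drawn, and it implies $I_{\ell+1}\ge1$. Thus
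$$
\mathbb E[W_{\ell+1};U_{\ell+1}]\le\mathbb E[I_{\ell+1}+\varepsilon;U_{\ell+1}]\le(1+\varepsilon)\,\beta\,\mathbb E[W_\ell;U_\ell].
$$

Let $N$ be the event that no accident occurs at any level. Then $\mathbb P(N\mid T,T')\ge1-L\varepsilon$. On $N$, the equal pairs of the first experiment are exactly the shared ones, and the second experiment has none. So on $N$ we have $W_L=|M|$, and $U_L$ holds if and only if $M\neq\emptyset$. Since $W_L\ge1$ on $U_L$,
$$
\mathbb P(U_L\setminus N)\le\mathbb E[W_L;U_L]-\mathbb E[|M|;N]\le\beta^L\big((1+\varepsilon)^L-1+L\varepsilon\big)\le3L\varepsilon\beta^L.
$$
This event contributes at most $6L\varepsilon\beta^L\|\kappa\|_\infty$ to $|\Delta(\kappa)|$.

**Comparison.** Fix trees with $M\ne\emptyset$. The coupling and the event $N$ are invariant under permutations of the terminal vocabulary. Given $N$, the sentences of the first experiment therefore have the law of $(\xi,\xi^M)$ conditioned on having no coincidences besides $M$. That conditioning event has probability at least $1-\varepsilon/2$.

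It follows that the mean of $\kappa\mathbf 1_N$ in the first experiment is within $(L+1)\varepsilon\|\kappa\|_\infty$ of the mean of $\kappa(\xi,\xi^M)$. The same holds for the second experiment and $\kappa(\xi,\xi')$. Since $\mathbb P(M\ne\emptyset)\le\beta^L$, these errors total at most $4L\varepsilon\beta^L\|\kappa\|_\infty$. Trees with $M=\emptyset$ do not contribute to $\Delta_\circ$. ∎

We use the decomposition of Efron & Stein (1981). On uniform strings of length $d$, one has $\phi=\sum_{A\subseteq[d]}\phi_{d,A}$, where $\phi_{d,A}$ depends only on the tokens in $A$ and has mean zero in each of them. The components are orthogonal. We write $\|\cdot\|_2$ for their root-mean-square norm.

**Lemma 8.** Suppose that $\sum_A\|\phi_{d,A}\|_2^2\le1$ for every $d$. Suppose also that every nonempty $A$ with $\phi_{d,A}\ne0$ meets a given set $J_d\subseteq[d]$. Then
$$
\Delta_\circ(\kappa_\phi)\le\sum_d\max_{i\in J_d}\mathbb P(D=d,\ i\in M_1),
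$$
where an empty maximum is zero.

*Proof.* Given the trees, $\langle\phi_{D,A}(\xi),\phi_{D',A'}(\xi^M)\rangle$ has mean zero unless $A\subseteq M_1$ and $A'=M(A)$. The term $A=A'=\emptyset$ is cancelled by $\kappa_\phi(\xi,\xi')$. Each remaining term is at most $\frac12(\|\phi_{D,A}\|_2^2+\|\phi_{D',M(A)}\|_2^2)$. The two trees are exchangeable, so
$$
\Delta_\circ(\kappa_\phi)\le\sum_d\sum_{A\ne\emptyset}\|\phi_{d,A}\|_2^2\;\mathbb P(D=d,\ A\subseteq M_1).
$$
Bound each probability using one element of $A\cap J_d$. ∎

## B Positions of the shared leaves

Let $Z_h$ be the number of leaves of a tree of depth $h$. An *$h$-sum* is a sum of independent variables, of which one or two have the law of $Z_h$ and, for each $j<h$, at most two have the law of $Z_j$. Put $F(x)=\min\{x,x^{-4}\}$ for $x\ge0$.

The next lemma uses the Fourier method behind the local limit theorem for branching processes (Dubuc & Seneta, 1976).

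**Lemma 9.** Every $h$-sum $V$ satisfies $\mathbb EV^4\le C\mu^{4h}$ and, for all $n\ge0$,
$$\mathbb P(V=n)\le C\mu^{-h}F(n/\mu^h).$$

*Proof.* If $h=0$, then $V\in\{1,2\}$ and the claim is clear. Assume $h\ge1$.

**Moments.** We have $\mathbb EZ_j=\mu^j$ and, for $j\ge1$,
$$\operatorname{Var}Z_j=p_2p_3\,\mu^{j-1}\frac{\mu^j-1}{\mu-1}\asymp\mu^{2j}.$$
Given $Z_j$, the increment $Z_{j+1}-\mu Z_j$ is a sum of $Z_j$ independent centered variables bounded by $1$. Its fourth moment is thus at most $3\,\mathbb EZ_j^2\le C\mu^{2j}$. The increments of $Z_j/\mu^j$ are therefore summable in $L^4$, and $\mathbb EZ_j^4\le C\mu^{4j}$. Minkowski's inequality gives the bound for $V$.

**Small values.** Let $\chi_j(t)=\mathbb Ee^{itZ_j}$. From $\chi_{j+1}=p_2\chi_j^2+p_3\chi_j^3$ we get $|\chi_{j+1}|\le|\chi_j|^2$. Applying $\cos u\le1-u^2/2+u^4/24$ to the difference of two independent copies of $Z_j$ gives
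$$|\chi_j(t)|^2\le1-c\,t^2\mu^{2j}+C\,t^4\mu^{4j}\qquad(j\ge1).$$
So there are $t_0,\gamma\in(0,1)$ such that $|\chi_j(t)|\le\gamma$ whenever $t_0\mu^{-j}\le|t|\le t_0\mu^{1-j}$. After increasing $\gamma<1$, we also have $|\chi_1(t)|=|p_2+p_3e^{it}|\le\gamma$ for $t_0\le|t|\le\pi$. Hence, for $b\in\{0,1\}$,
$$
\int_{-\pi}^{\pi}|t|^b|\chi_h(t)|\,dt\le C\mu^{-(1+b)h}+C\sum_{j=1}^h\mu^{-(1+b)j}\gamma^{2^{h-j}}\le C\mu^{-(1+b)h}.
$$
Fourier inversion yields
$$\mathbb P(Z_h=n)\le C\mu^{-h},\qquad|\mathbb P(Z_h=n)-\mathbb P(Z_h=n-1)|\le C\mu^{-2h}.$$
Since $\mathbb P(Z_h=0)=0$, we obtain $\mathbb P(Z_h=n)\le Cn\mu^{-2h}$. Adding an independent nonnegative variable preserves this bound, so it holds for $V$.

**Large values.** Split off the first two subtrees of a copy of $Z_h$. This writes $V=Z'+Z''+R$ with independent nonnegative terms, where $Z'$ and $Z''$ are copies of $Z_{h-1}$. If $V=n$, then $Z'\ge n/2$ or $Z''+R\ge n/2$. Apply the bound on atoms to $Z''$ in the first case and to $Z'$ in the second. This gives
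$$\mathbb P(V=n)\le C\mu^{-h}\,\mathbb P(V\ge n/2)\le C\mu^{-h}(\mu^h/n)^4.\qquad∎$$

A path $\omega$ leads to a shared leaf with probability $\alpha_\omega$. Given this event, the subtrees hanging off the path in $T$ and $T'$ are independent and unconditioned.

Say that $\omega$ has *left height* $h$ if its first step with $j_\ell\ge2$ is step $L-h$. Then $\lambda_\omega$ is an $h$-sum, and
$$
\sum_{\omega\text{ of left height }h}\alpha_\omega=\alpha^{L-1-h}(\beta-\alpha)\beta^h\asymp\alpha^L\mu^{(1-\theta)h}\qquad(0\le h<L). \tag{6}
$$
The remaining paths have $\lambda_\omega=0$ and total weight $\alpha^L$. Right height is defined symmetrically.

**Lemma 10.** For $1\le i\le d$,
$$
\mathbb P(D=d,\ i\in M_1)\le C\alpha^L\,\delta(i)^{-\theta}\,\mu^{-L}\min\{1,(\mu^L/d)^2\}.
$$

*Proof.* Put $u(i)=\sum_\omega\alpha_\omega\mathbb P(\lambda_\omega=i-1)$, so that $u(1)=\alpha^L$. For $i\ge2$, set $x_h=i/\mu^h$. Lemma 9 and (6) give
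$$
u(i)\le C\alpha^Li^{-\theta}\sum_{h<L}x_h^{\theta}F(x_h)\le C\alpha^Li^{-\theta}\min\{1,(\mu^L/i)^3\}. \tag{7}
$$
The last step sums geometric series, using $x^\theta F(x)\le\min\{x^{0.4},x^{-3}\}$. The final bound also holds for $i=1$.

By independence of the two sides of a path,
$$\mathbb P(D=d,\ i\in M_1)=\sum_\omega\alpha_\omega\,\mathbb P(\lambda_\omega=i-1)\,\mathbb P(\rho_\omega=d-i).$$
Every path has right height $L-1$ or left height $L-1$. Applying Lemma 9 to that side bounds the sum by
$$
C\mu^{-L}\Big[u(i)\,F\Big(\frac{d-i}{\mu^L}\Big)+u(d+1-i)\,F\Big(\frac{i-1}{\mu^L}\Big)\Big].
$$

We may assume $d\ge2$ and, by symmetry, $i=\delta(i)$. Then $d/4\le d-i\le d$. Put $x=d/\mu^L$. By (7), the first term in the bracket is at most $C\alpha^Li^{-\theta}F(x)$. The second is at most
$$
C\alpha^Ld^{-\theta}\min\{1,x^{-3}\}\,\frac{i}{\mu^L}=C\alpha^Li^{-\theta}\,(i/d)^{1+\theta}\,x\min\{1,x^{-3}\}.
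$$
Both are at most $C\alpha^Li^{-\theta}\min\{1,x^{-2}\}$. ∎

## C Proof of Theorem 3

We may assume $k\le3^L$, since larger $k$ does not change $\phi^{[k]}$. All maps considered satisfy $\|\phi\|_\infty^2\le4\sqrt v$. Since $\beta\le3\alpha$, the error in Lemma 7 is at most $160L\,27^L\alpha^L/\sqrt v$.

For large $C_0$, this error is an arbitrarily small multiple of $3^{-L}\alpha^L$. Every bound in the theorem is at least a constant times $3^{-L}\alpha^L$. By (5), it therefore suffices to prove the bounds for $\Delta_\circ(\kappa_\phi)$.

**Upper bounds.** Let $w_d=\mu^{-L}\min\{1,(\mu^L/d)^2\}$. Since $|\theta|<0.6$,
$$\sum_dw_d\le C,\qquad\sum_dw_d\,d^{|\theta|}\le C\mu^{|\theta|L}.$$
Lemmas 8 and 10 give
$$\Delta_\circ(\kappa_\phi)\le C\alpha^L\sum_dw_d\max_{i\in J_d}\delta(i)^{-\theta}.$$

For part 1, take $J_d=[d]$. The bound is $C\alpha^L$ if $\theta\ge0$, and $C\alpha^L\mu^{-\theta L}=C(\beta/\mu)^L$ otherwise.

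The map $\phi^{[k]}$ is the sum of the components with $A\subseteq\{i:\delta(i)\le k\}$, and $\phi-\phi^{[k]}$ is the sum of the others. Taking $J_d=\{i:\delta(i)>k\}$ for $\phi-\phi^{[k]}$ proves part 2. Taking $J_d=\{i:\delta(i)\le k\}$ for $\phi^{[k]}$ proves part 3.

**Lower bounds.** Let $\phi=\sum_ig(d,i)\tilde e_{x_i}$, with $g\ge0$ and $\sum_ig(d,i)^2\le1$. This map is normalized, because its terms are orthogonal on uniform strings and $\|\phi\|_\infty^2\le3^L\le\sqrt v$. Moreover,
$$
\Delta_\circ(\kappa_\phi)=(1-1/v)\sum_\omega\alpha_\omega\big(\mathbb E\,g(1+\lambda_\omega+\rho_\omega,\ 1+\lambda_\omega)\big)^2. \tag{8}
$$
For the first token, centering does not change the signal, and the sum equals $\alpha^L$. For $g=d^{-1/2}$, Jensen's inequality and $\mathbb E(\lambda_\omega+\rho_\omega)\le C\mu^L$ show that the sum is at least $c\beta^L/\mu^L$.

For part 4, Lemma 9 provides $\eta\in(0,1)$ such that every $h$-sum lies in $(\eta\mu^h,\mu^h/\eta)$ with probability at least $1/2$. Suppose $k\le\eta\mu^{L-2}$, and let $h$ be the least integer with $\eta\mu^h\ge k$. Then $h\le L-2$ and $\mu^h<3k/\eta$.

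Put $K=\lceil1+3/\eta^2\rceil$ and $g(d,i)=(2Kk)^{-1/2}\mathbf 1\{k<\delta(i)\le Kk\}$. A path of left height $h$ has right height $L-1$. With probability at least $1/4$, it satisfies both $k<\lambda_\omega<3k/\eta^2$ and $\rho_\omega>k$, so its endpoint lies in the support of $g$. By (6) and (8),
$$\Delta_\circ(\kappa_\phi)\ge c\,\alpha^L\mu^{(1-\theta)h}/k\ge c\,\alpha^Lk^{-\theta}.\qquad∎$$

## D Proof of Proposition 4

**Exact formula.** At a given level, let $\zeta(z,r)$ be the right-hand side assigned to symbol $z$ and slot $r$. Let $Q_{s,j}$ be the matrix whose column $z$ is $\sum_{r:s_r=s}q_r\,e_{\zeta(z,r)_j}$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/v$. We claim that
$$
\mathbb E[Q_{s,j}\Pi Q_{s',j'}^\top]=\mathbf 1\{(s,j)=(s',j')\}\,\hat\alpha_s\Pi. \tag{9}
$$

Expand the product over pairs of rules. The coefficients $q_rq_{r'}\Pi_{zz'}$ sum to zero. If $s\ne s'$, all the matrices they multiply have the same mean, so the result is zero.

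If $s=s'$, the result is $\alpha_s(v-1)(E_=-E_{\ne})$. Here $E_=$ and $E_{\ne}$ are the means of $e_{\zeta_j}e_{\zeta'_{j'}}^\top$ for equal and for distinct uniform tuples $\zeta,\zeta'$. They satisfy
$$v^{-s}E_=+(1-v^{-s})E_{\ne}=\mathbf 1\mathbf 1^\top/v^2,\qquad E_=-\mathbf 1\mathbf 1^\top/v^2=\mathbf 1\{j=j'\}\,\Pi/v.$$
This proves (9).

The symbols along a path are independent of the sizes of the subtrees off it. Therefore
$$
\Gamma_{\mathcal G}(\phi_i)=\frac1v\sum_\omega\mathbb P(\lambda_\omega=i-1)\;Q^{(L)}_{s_L,j_L}\cdots Q^{(1)}_{s_1,j_1}\Pi .
$$
Compute $\mathbb E\,\Gamma_{\mathcal G}\Gamma_{\mathcal G}^\top$ by applying (9) at levels $1,\dots,L$ in turn. Terms with distinct paths vanish, and taking the trace gives the identity in (2).

**Profile.** Equation (6) also holds for the hatted parameters, and $|\hat\theta|<0.6$. For $i=1$, the sum in (2) equals $\hat\alpha^L$. For $i\ge2$ and $x_h=i/\mu^h$, Lemma 9 bounds it by
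$$C\hat\alpha^Li^{-1-\hat\theta}\sum_hx_h^{1+\hat\theta}F(x_h)^2\le C\hat\alpha^Li^{-1-\hat\theta}.$$
For the lower bound, choose $h$ and $K$ as in Appendix C. By Cauchy–Schwarz, each path of left height $h$ has $\sum_{k<i\le Kk}\mathbb P(\lambda_\omega=i-1)^2\ge1/(4Kk)$. Now sum using (6).

**Concentration.** We adapt the second-moment argument for hashing of Charikar et al. (2002). The matrix $Q=Q_{2,1}+Q_{3,1}$ is column-stochastic, so it preserves vectors with zero sum. Fix such a vector $g$. For a rule $n=(z,r)$, put $w_n=q_rg_z$. Then $\|w\|^2=\alpha\|g\|^2$ and
$$
\|Qg\|^2=\|w\|^2+R,\qquad R=\sum_{n\ne n'}w_nw_{n'}B_{nn'},
$$
where $B_{nn'}$ indicates that the two right-hand sides start with the same symbol.

The mean of $B_{n_1n_2}B_{n_3n_4}$ is at most $1/v$. It depends only on the arities and the equality pattern of the four rules, for which there are boundedly many cases.

In each case, inclusion–exclusion writes the sum of $w_{n_1}w_{n_2}w_{n_3}w_{n_4}$ as a bounded combination of products of power sums $\sum_{n\text{ of arity }s}w_n^b$, of total degree four. Such a power sum vanishes for $b=1$, and has absolute value at most $\|w\|^b$ for $b\ge2$. Hence $\mathbb ER^2\le C\|w\|^4/v$.

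Let $t_\ell=\|Q^{(\ell)}\cdots Q^{(1)}\Pi\|_F^2/(v\alpha^\ell)$. Then $t_0=1-1/v$, and $\mathbb Et_\ell\le1$ by (9). Applying the bound on $R$ to each column gives $\mathbb E|t_{\ell+1}-t_\ell|\le C/\sqrt v$. Since $t_L=v\|\Gamma_{\mathcal G}(\phi_1)\|_F^2/\alpha^L$, summing proves (3). ∎

## E Proof of Theorem 5

Here $O(\cdot)$ may depend on $L$, while $\asymp$ may not. In the dense limit, $\alpha_2=p_2^2/m_2\asymp v^{-1}$ and $\alpha_3=p_3^2/m_3\asymp v^{-2}$. For either feature map, $\kappa=\kappa_\phi$ is a convex combination, with weights depending on the lengths, of the terms
$$
\kappa_{ii'}=\prod_{j=0}^{s-1}\big(\mathbf 1\{x_{i+j}=x'_{i'+j}\}-1/v\big).
$$

**Step 1: $\Delta(\kappa)=\Delta_\circ(\kappa)+O(v^{-L-s+1})$.** For $s=2$, this is Lemma 7. For $s=3$, we treat the last level separately.

Given two level-$(L-1)$ strings, let $\bar\kappa$ be the mean of $\kappa$ over the slots and rules of the last level. Let $\kappa^\circ$ be the same mean when different twin classes receive independent tuples. We claim that
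$$
\|\kappa^\circ\|_\infty=O(v^{-2}),\qquad\|\bar\kappa-\kappa^\circ\|_\infty=O(v^{-3}). \tag{10}
$$

Except with probability $O(v^{-2})$, the slots produce either no twins or a single binary pair of twins. With independent tuples, at most four tokens are then tied to others. One of the six tokens in $\kappa_{ii'}$ is thus uniform and independent of the rest, so the term has mean zero. This proves the first bound.

The true tuples are independent tuples conditioned to be distinct, an event of probability $1-O(v^{-2})$. If there are no twins, the mean of $|\kappa_{ii'}|$ is $O(v^{-3})$ under both laws. Twins occur with probability $O(v^{-1})$, and conditioning then changes the mean by $O(v^{-2})$. This proves the second bound.

Apply Lemma 7 to $\bar\kappa$ at depth $L-1$. By (10), the error is $O(v^{-L-2})$. In the resulting expression, only trees with a shared node at level $L-1$ contribute, and these have probability $O(v^{1-L})$.

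For such trees, replacing $\bar\kappa$ by $\kappa^\circ$ costs $O(v^{-3})$. Disregarding chance coincidences among the uniform level-$(L-1)$ symbols costs $O(v^{-1})\|\kappa^\circ\|_\infty=O(v^{-3})$. What remains is exactly $\Delta_\circ(\kappa)$ at depth $L$.

**Step 2: the signal.** Call $(i,i')$ a *run* if $(i+j,i'+j)\in M$ for all $0\le j<s$. For a run, $\kappa_{ii'}(\xi,\xi^M)=(1-1/v)^s$. Otherwise, since $M$ preserves order, some token is not matched into the other window, and the mean is zero. The mean of $\kappa_{ii'}(\xi,\xi')$ is always zero.

The *shape* of a run is the collection of its $s$ paths. A shape occurs with probability equal to the product of the $\alpha_{s'}$ over its internal nodes, where $s'$ is the arity of the node. Each binary node thus costs one power of $v$, and each ternary node costs two. The leading shapes are:

- For $s=2$, a chain of $L$ binary nodes, with probability $\alpha_2^L$.
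- For $s=3$, a chain of $L-1$ binary nodes followed by a ternary node, with probability $\alpha_2^{L-1}\alpha_3$.
- Also for $s=3$, a chain of $L-1$ binary nodes whose last node has two binary children, with probability $\alpha_2^{L+1}\asymp\alpha_2^{L-1}\alpha_3$.

There are $2^{L-1}$ shapes of each kind, and exactly one of each kind starts at the first position. All other shapes are smaller by a factor $O(1/v)$, as is the error in Step 1. Hence
$$\mathcal S(\phi_s^{\rm edge})\asymp\alpha_2^{L-1}\alpha_s.$$

Given a leading shape, $D$ and $D'$ are independent and have mean at most $C\mu^L$. Since $L\ge3$, one subtree of the root is unconditioned, so $D-s+1$ is at least a copy of $Z_{L-1}$. Lemma 9 gives $\mathbb E[1/Z_{L-1}]\le C\mu^{-L}$. Together with Jensen's inequality, this shows that $1/(D-s+1)$ has conditional mean $\asymp\mu^{-L}$. Thus
$$\mathcal S(\phi_s^{\rm pool})\asymp2^L\mu^{-2L}\alpha_2^{L-1}\alpha_s.$$

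**Step 3: the noise.** By the count of accidents in Lemma 7, the tokens of a sentence are all distinct with probability tending to one. Therefore
$$\mathbb E\|\phi_s^{\rm edge}\|^2\to1,\qquad\mathbb E\|\phi_s^{\rm pool}\|^2\to\mathbb E\frac1{D-s+1}\asymp\mu^{-L}.$$
Substituting into Definition 2 proves the theorem. ∎

## F Proof of Corollary 6

Write $g_y=g(\cdot,y)$ and $b_y(\phi)=\mathbb E_{\mathcal G}[\phi\mid Y=y]-\mathbb E_{\mathcal G}[\phi]$. The noiseless answer in (4) is $a_{\mathcal G}(g)=v^{-1}\sum_yb_y(g_y)$.

The root labels are exchangeable over grammars, and $\sum_yb_y=0$. Hence $\mathbb E\|b_y(\phi)\|^2=\mathcal S(\phi)$ and, for $y\ne y'$,
$$\mathbb E\langle b_y(\phi),b_{y'}(\phi')\rangle=-\frac{1}{v-1}\,\mathbb E\langle b_y(\phi),b_y(\phi')\rangle.$$
For every fixed query, Theorem 3 then gives
$$
\mathbb E\|a_{\mathcal G}(g)\|^2=\frac{v\sum_y\mathcal S(g_y)-\mathcal S\big(\sum_yg_y\big)}{v^2(v-1)}\le\frac{\max_y\mathcal S(g_y)}{v-1}\le\frac{C\Lambda^L}{v}.
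$$

Let $\mathsf P_{\mathcal G}$ be the law of the answers, and $\mathsf Q$ their law when each answer is pure noise. Under $\mathsf Q$, the queries are independent of the grammar. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_{\mathcal G})\le\frac{C\tau\Lambda^L}{v\sigma^2}.$$
Under $\mathsf Q$, the classifier is also independent of the grammar, so its expected accuracy is $1/v$. Pinsker's and Jensen's inequalities prove the first claim.

If the queries ignore the first and last $k$ tokens, then $g_y^{[k]}$ depends only on the length. Thus $\mathcal S(g_y)=\mathcal S(g_y-g_y^{[k]})$, and part 2 of Theorem 3 gives the second claim. ∎
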